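\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\lamCV}{\widehat{\lambda}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mcl}{m_{\mathrm{cl}}}
\newcommand{\Ycl}{\overline{Y}_{\mathrm{cl}}}
\newcommand{\Ysc}{\overline{Y}_{\mathrm{sc}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{Leave-one-out cross-validated lasso cannot be matched\\ in polynomial time}
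\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lasso is valued for being computationally tractable, and its tuning is
judged against the best penalty on its path. Homrighausen and McDonald proved
that leave-one-out cross-validation is risk consistent for the lasso in fixed
dimension, and asked what happens when the dimension is large or the design
degenerates. We show that a computational obstruction then appears. We construct
a family of linear models, with i.i.d.\ observations, standard Gaussian noise and
bounded regression function, on which the lasso tuned by exact leave-one-out
cross-validation has vanishing excess risk. Under the exponential time
hypothesis, every estimator running in subexponential time has excess risk
bounded away from zero on some members of the family. That estimator need not be
a lasso, or sparse, or linear. The range of the phenomenon is determined up to
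logarithms. A constant gap occurs once $p\ge cn$ and coefficient vectors of
$\ell_1$ norm $\sqrt n\log n$ are allowed, and there is no gap if $p=o(n)$ or
$\norm{\theta}_1^2\log(np)=o(n)$. With no complexity assumption, we also show
that cross-validation can beat the best of any $2^n$ penalties fixed in advance.
\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996,ChenDonoho1998} owes much of its popularity to
the fact that it predicts well in high dimensions at the cost of a convex
program. Consider observations
\begin{equation}
  Y_i=X_i^\top\theta+W_i,\qquad i=1,\ldots,n,
  \label{eq:model}
\end{equation}
with covariates $X_i\in\R^p$ and noise $W_i$. For $\lambda>0$, the lasso
estimator is
\begin{equation}
  \hat\theta(\lambda)\in\argmin_{\vartheta}\ \frac1{2n}\sum_{i=1}^n
  (Y_i-X_i^\top\vartheta)^2+\lambda\norm{\vartheta}_1 .
  \label{eq:lasso}
\end{equation}
The penalty $\lambda$ is usually chosen by cross-validation. Since it is a single
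number, choosing it is normally regarded as a statistical problem with little
computational content.

Homrighausen and McDonald \citep{HM2012} proved that the leave-one-out choice is
risk consistent: it does asymptotically as well as an oracle choice. Their
theorem has fixed $p$ and a Gram matrix with a positive definite limit, and they
asked about $p>n$ and about singular limits. Later work has been encouraging.
Risk bounds for variants of $K$-fold cross-validation are available under
$\ell_1$ or sparsity conditions \citep{HM2017,ChatterjeeJafarov2015,CLC2021}. For
Gaussian designs with $p$ proportional to $n$, nearly optimal tuning is possible
\citep{MiolaneMontanari2021}. In that regime the leave-one-out estimate of risk
is accurate when a ridge term is added \citep{Zou2024}, and for isotropic designs
it is accurate for the lasso itself, uniformly on compact sets of penalties
\citep{ZhuJiang2027}. These results suggest that the accuracy of a well-tuned
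lasso is always available at modest computational cost.

Results on the regularization path point the other way. The path can have
exponentially many pieces \citep{MairalYu2012}, and algorithms that minimize the
leave-one-out criterion exactly work piece by piece \citep{Burn2025}. Sharma
\citep{Sharma2026} showed that minimizing the validation error of the lasso over
$\lambda$ is NP-hard, even approximately. However, these statements concern an
optimization problem on adversarial data, and they need have no statistical
consequence. Randomness may destroy the hard instances, as perturbing the design
does for long paths \citep{LiSinger2018}. A minimizer that is hard to find may
predict no better than a point on a grid. Above all, a statistician who wants
good predictions is free to use a different estimator.

We prove that in general none of these escapes is available. There are i.i.d.\
Gaussian-noise linear models on which the cross-validated lasso predicts well and,
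under a standard worst-case hypothesis about satisfiability, no fast procedure of
any kind does. Such models appear just outside the two classical regimes in which
consistency is easy, namely $p=o(n)$ and $\norm\theta_1$ somewhat smaller than
$\sqrt n$ \citep[compare][]{GreenshteinRitov2004}. Consequently, a version of
the theorem of \citep{HM2012} that compares with the best penalty for the observed
sample, and has no conditions on the design, cannot hold beyond these regimes for
any polynomial-time implementation of, or substitute for, cross-validation.

Earlier computational lower bounds for regression have sparse estimation as their
benchmark. The bound of \citep{ZWJ2014} applies to estimators that must output a
sparse vector, and \citep{GVV2024} derives bounds from lattice problems. In our
theorem the benchmark is the lasso itself. Sample-size gaps for unrestricted
predictors usually rest on cryptographic or average-case assumptions
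\citep{DGR1999,DLS2013}, and there are barriers to deriving hardness for such
predictors from NP-hardness \citep{ABX2008}. We can use a worst-case hypothesis
because our reduction has time to guess every training label. The idea of hiding
the target in the examples, in a form that is hard to decode, comes from
\citep{DGR1999}. The idea that a pivoting path can carry out an exhaustive search
appears in \citep{DisserSkutella2019}.

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} builds the
models and describes their lasso paths. Section~\ref{sec:proofs} contains the
proofs, and Section~\ref{sec:discussion} discusses their scope.

\section{Notation, assumptions, and main results}
\label{sec:main}

We consider the model \eqref{eq:model} under two conditions.

\medskip\noindent\textbf{Assumption A:} The pairs $(X_i,W_i)$ are i.i.d.,
$W_i\sim N(0,1)$ is independent of $X_i$, and $\E X_{ij}^2\le1$ for every $j$.

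\medskip\noindent\textbf{Assumption B:} $|X_i^\top\theta|\le10$ almost surely.

\medskip\noindent
Let $\mathcal P(p,M)$ be the set of such models with rational-valued covariates,
dimension at most $p$, and $\norm\theta_1\le M$. The excess risk of a predictor
$f$ is
\[
  \risk(f):=\int\big(f(x)-x^\top\theta\big)^2\,dP_X(x),
\]
where $P_X$ is the law of $X_i$. We write $\risk(\lambda)$ for the excess risk of
$x\mapsto x^\top\hat\theta(\lambda)$. It is a random variable.

Let $\hat\theta^{(i)}(\lambda)$ minimize \eqref{eq:lasso} with the $i$th summand
deleted and the factor $1/(2n)$ unchanged, so that the balance between loss and
penalty is as in \citep{Zou2024,Burn2025}. The cross-validation criterion is
\[
  \hat R_n(\lambda):=\frac1n\sum_{i=1}^n\big(Y_i-X_i^\top\hat\theta^{(i)}(\lambda)\big)^2 .
\]
We let $\lamCV>0$ be any point with
$\hat R_n(\lamCV)\le\inf_{\lambda>0}\hat R_n(\lambda)+1/n$. Our results hold
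however ties are broken, here and in \eqref{eq:lasso}.

An \emph{estimator} is a randomized algorithm that reads the covariates, and as
many digits of the responses as it wishes, and returns a predictor $\hat f$. It is
\emph{subexponential} if training, and evaluation of $\hat f$ at a point, take
time at most $2^{o(n)}$ times a polynomial in the bit length of the covariates.
This includes all polynomial-time estimators.

Let $s_r$ be the infimum of those $s$ for which a randomized algorithm decides
satisfiability of $r$-CNF formulas with $B$ variables in time $O(2^{sB})$, and let
$s_\infty=\lim_r s_r$. We use the randomized forms of two standard conjectures
\citep{IP2001}. The exponential time hypothesis (ETH) is that $s_3>0$, and the
strong hypothesis (SETH) is that $s_\infty=1$.

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $\mathcal P_n=\mathcal P(p_n,M_n)$.
\begin{enumerate}
\item[(i)] If $p_n=o(n)$, or if $M_n^2\log(np_n)=o(n)$, then some polynomial-time
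estimator satisfies $\sup_{\mathcal P_n}\E\,\risk(\hat f)\to0$.
\item[(ii)] Assume ETH, $\liminf p_n/n>0$ and $M_n\ge\sqrt n\log n$. For every
$K>1$ there is $c>0$ with the following property. For every subexponential
estimator there are models in $\mathcal P_n$, for infinitely many $n$, along
which
\[
  \P\Big(\risk(\lamCV)\le c/K\quad\text{and}\quad\risk(\hat f)\ge c\Big)\to1 .
\]
\item[(iii)] If in addition $p_n/n\to\infty$, there is $c>0$ such that, for every
subexponential estimator, the models can be chosen with $\norm\theta_0=o(n)$ and
\[
  \risk(\lamCV)\xrightarrow{\ \P\ }0,\qquad \P\big(\risk(\hat f)\ge c\big)\to1 .
\]
Under SETH, any $c<1/4$ can be used.
\end{enumerate}
\end{theorem}

Call an estimator \emph{risk consistent} if
$\risk(\hat f)\le\inf_\lambda\risk(\lambda)+o_\P(1)$ uniformly over
$\mathcal P_n$. Under ETH, the theorem says when this is achievable in polynomial
time. The threshold in $p_n$ is sharp. For polynomially growing $p_n$, the
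threshold in $M_n$ is sharp to within a factor $(\log n)^{3/2}$. Statement (i)
follows from standard arguments and is included to locate the boundary. The
constant $1/4$ in (iii) is optimal for our models. It is the limiting excess risk
of a rule that predicts a sample mean at two frequent covariate values and zero
everywhere else.

The oracle in \citep{HM2012} is a deterministic penalty, chosen with knowledge of
the model. Our second result needs no complexity assumption. It shows that in high
dimensions cross-validation can be far better than that oracle.

\begin{theorem}
\label{thm:grid}
For every $\ep>0$ there are $C<\infty$ and models in
$\mathcal P(Cn,\sqrt n\log n)$, for infinitely many $n$, with the following
property. For any deterministic sets $\Lambda_n\subset(0,\infty)$ with
$|\Lambda_n|\le2^n$, which may depend on the model,
\[
  \P\Big(\risk(\lamCV)\le\ep\quad\text{and}\quad
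  \min_{\lambda\in\Lambda_n}\risk(\lambda)\ge1\Big)\to1 .
\]
\end{theorem}

Both theorems use one construction. We start with a formula that has $B$
variables and a unique satisfying assignment $a\in\{\pm1\}^B$, where $B$ is a
large multiple of the number of informative observations. Some observations are
noisy readings of a random coordinate of $a$. They reveal few coordinates, and the
lasso absorbs them in variables of their own. The other observations make the
lasso path run through all assignments as $\lambda$ varies, testing each against
the formula. A lasso fit needs at most $n$ active variables, so each active
variable must carry many bits of the assignment. We arrange this with interpolation
tables. We then prove three statements:
\begin{itemize}
\item[$(a)$] cross-validation selects a penalty at which the fit has found $a$;
\item[$(b)$] any estimator that predicts the unobserved coordinates of $a$ yields
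a fast satisfiability algorithm;
\item[$(c)$] a penalty fixed in advance finds $a$ with exponentially small
probability.
\end{itemize}

\section{Preliminary material}
\label{sec:prelim}

We first record the form of the complexity hypothesis that we need. We then define
the tables, turn them into a regression model, and solve the lasso in that model.

\subsection{Sparse formulas with one solution}

\begin{lemma}
\label{lem:sat}
For every $0<s_0<s_\infty$ there are integers $r\ge3$ and $\Delta\ge1$ such that
no randomized algorithm with running time $O(2^{s_0B})$ finds, with probability at
least $1/2$, the satisfying assignment of every uniquely satisfiable $r$-CNF
formula with $B$ variables and at most $\Delta B$ clauses.
\end{lemma}

\begin{proof}
Define $s_r'$ like $s_r$, but for formulas promised to have at most one solution.
The main theorem of \citep{CIKP2008} is that $\lim_r s_r'=s_\infty$. Choose $r$ and
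$\ep>0$ with $s_r'>s_0+\ep$. The sparsification lemma \citep{IPZ2001} writes an
$r$-CNF formula, in time $2^{\ep B}\mathrm{poly}(B)$, as a disjunction of at most
$2^{\ep B}$ $r$-CNF formulas on the same variables, each with at most $\Delta B$
clauses, where $\Delta=\Delta(r,\ep)$. Each of these has at most one solution if
the original does. Running the supposed algorithm on each, and checking its
output, would give $s_r'\le s_0+\ep$.
\end{proof}

\subsection{A chain of interpolation tables}

Fix integers $r\ge3$, $\Delta\ge1$, $h\ge4$, and a number $q\in(0,1]$ whose
reciprocal is an integer. For an integer $d$ tending to infinity, put
\[
  m=hd,\quad B=h^2d,\quad n=4m/q,\quad N=2(1+\Delta)d,\qquad
  J=(r+1)^{h^2},\quad S=4J-1 .
\]
Let $F$ be an $r$-CNF formula with $B$ variables, exactly $\Delta B$ clauses
(repetition is allowed), and a unique satisfying assignment $a\in\{\pm1\}^B$, where
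$+1$ means true. From now on, $O(\cdot)$ and $o(\cdot)$ may depend on
$r,\Delta,h,q$, but are uniform in $F$. In particular, $S$ is a constant.

Split the variables into $d$ \emph{words} of $h^2$ variables, and let $k(b)$ be the
word containing variable $b$. Split the clauses into $\Delta d$ \emph{batches} of
$h^2$ clauses.

Call $0,1,\ldots,S$ the \emph{knots}. For $0\le j<J$, \emph{cell} $j$ is the
interval $[4j,4j+3]$, and its \emph{core} is $[4j+1,4j+2]$. A \emph{table} is a
function on the knots, extended to $[0,S]$ by linear interpolation. We use the
following tables.
\begin{itemize}
\item The table $\psi$ equals $1/2$ at odd knots and $S-1/2$ at even knots.
\item Identify the first $2^{h^2}$ cells with the assignments of a word. On each of
them, $\chi_b\in\{\pm1\}$ is the value assigned to variable $b$. On the remaining
cells, $\chi_b=1$.
\item For $1\le k\le N$, certain cells will be declared \emph{admissible} for $k$.
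The table $v_k$ is $0$ at the two core knots of each admissible cell, and $1$ at
all other knots.
\end{itemize}
Thus $v_k$ vanishes on admissible cores, and $v_k(x)<1$ only if $x$ lies in an
admissible cell.

Our working parameter is $\beta=(t,\omega,z_0,\ldots,z_N,u)$, with $t,\omega\in\R$,
$z_k=(z_{k,s})_{s=0}^S$ and $u\in\R^B$. We call $z_k$ the $k$th \emph{unit}. For a
table $\phi$, write
\[
  \ip{\phi}{z_k}=\sum_s\phi(s)z_{k,s},\qquad
  \mu_k=\sum_sz_{k,s},\qquad \mu_k'=\sum_ss\,z_{k,s},\qquad x_k=\mu_k'/\mu_k .
\]
Each unit has an \emph{input} $L_k$, which is a linear form in $t$, $\omega$ and
the earlier units. We put $L_0=St/2$, and define the others as follows.
\begin{itemize}
\item \emph{Word units}, $1\le k\le d$. Here $L_k=\ip{\psi}{z_{k-1}}$. The first
$2^{h^2}$ cells are admissible.
\item \emph{Clause units}, $d<k\le N/2$, one for each batch
$C_0,\ldots,C_{h^2-1}$. Here
\[
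  L_k=\tfrac32\omega+4\sum_{i=0}^{h^2-1}(r+1)^i
  \sum_{\text{literals of }C_i}\Big\langle\frac{1\pm\chi_b}2,\,z_{k(b)}\Big\rangle ,
\]
where $b$ is the variable of the literal and $\pm$ is its sign. Cell $j$ is
admissible if none of the $h^2$ digits of $j$ in base $r+1$ is zero.
\item \emph{Alarm units}, $N/2<k\le N$. Here
$L_k=\frac32\omega+4\ip{v_{k-1}}{z_{k-1}}+4\ip{v_{k-N/2}}{z_{k-N/2}}$. Only cell
$0$ is admissible.
\end{itemize}
Finally, define the linear maps
\[
  A\beta=(\mu_k-\omega,\ \mu_k'-L_k)_{k=0}^N\in\R^{2(N+1)},\qquad
  V=\ip{v_N}{z_N},\qquad g_b=\ip{\chi_b}{z_{k(b)}}+12V .
\]
Every row of $A$, and every $g_b$, has $O(1)$ nonzero coefficients, each of size
$O(1)$.

\begin{definition}
A unit is \emph{simple} if it is nonnegative and supported on two adjacent knots.
The vector $\beta$ is \emph{$\delta$-regular} if all its units are simple and
\begin{equation}
  1/3\le t\le3/2,\qquad|\omega-1|\le\delta,\qquad\norm{A\beta}_\infty\le\delta .
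  \label{eq:regular}
\end{equation}
\end{definition}

A nonzero simple unit satisfies
\begin{equation}
  z_{k,s}=\big(\mu_k-|\mu_k'-s\mu_k|\big)_+,\qquad
  \ip{\phi}{z_k}=\mu_k\,\phi(x_k).
  \label{eq:hat}
\end{equation}
This is the usual representation of a piecewise linear function in separable
programming. Define the \emph{ideal input} of unit $k$ by replacing, in $L_k$,
$\omega$ with $1$ and each $\ip{\phi}{z_l}$ with $\phi(x_l)$.

\begin{lemma}
\label{lem:tables}
There is $\delta_0>0$, depending only on $r$ and $h$, such that the following hold
for $0\le\delta\le\delta_0$.
\begin{enumerate}
\item[(1)] If \eqref{eq:regular} holds and $z_0,\ldots,z_{k-1}$ are simple, then
$|\mu_k-1|\le2\delta$, $x_k$ is within $1/4$ of its ideal input, and $0<x_k<S$.
\item[(2)] On $\delta$-regular vectors, $(z_0,\ldots,z_N)$ is a function of
$(t,\omega,A\beta)$, with Lipschitz constant $e^{O(n)}$ in the supremum norm.
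\item[(3)] Let $\beta$ be $\delta$-regular. If $V\ge1/2$, then
$g_b-a_b\ge4-2\delta$ for all $b$. If $V<1/2$, then each of $x_1,\ldots,x_d$ lies
in the cell of the corresponding word of $a$, and $|g_b-a_b-12V|\le2\delta$ for all
$b$.
\item[(4)] Along any continuous path of $\delta$-regular vectors on which $t$
changes by at least $6/S$, there is a point with $V=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:regular}, every $\mu_l$ is within $2\delta$ of $1$. By
\eqref{eq:hat}, $x_k$ therefore differs from its ideal input by $O(\delta)$. The
ideal input lies in $[S/6,3S/4]$ for $k=0$, in $[1/2,S-1/2]$ for a word unit, in
$[3/2,S-3/2]$ for a clause unit, and in $[3/2,19/2]$ for an alarm unit.

(2) The vector $(t,\omega,A\beta)$ and the earlier units determine $\mu_k$ and
$\mu_k'$, and hence $z_k$ by \eqref{eq:hat}. Each of these $N+1$ steps has
Lipschitz constant $O(1)$.

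(3) If $V\ge1/2$, then $g_b\ge-(1+2\delta)+6$, which gives the first claim. If
$V<1/2$, then $v_N(x_N)<1$. Whenever an alarm unit has $v_k(x_k)<1$, we have
$x_k\le3$, so (1) gives $v_{k-1}(x_{k-1})+v_{k-N/2}(x_{k-N/2})\le7/16$. By downward
induction, $v_k(x_k)<1$ for all $k\ge1$. Thus the word units lie in admissible
cells. These cells spell an assignment $a'$, and $\chi_b(x_{k(b)})=a'_b$. The ideal
input of a clause unit is now the midpoint of the cell whose digits count the
literals made true by $a'$ in each clause of the batch. By (1), $x_k$ lies in the
core of that cell, which must therefore be admissible. Hence $a'$ satisfies $F$,
so $a'=a$ and $g_b=\mu_{k(b)}a_b+12V$.

(4) We use the interval-covering argument of one-dimensional dynamics
\citep{LiYorke1975}. If the range of a continuous function on a compact interval
contains a compact interval $I$, then some compact subinterval is mapped exactly
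onto $I$. By (1), $x_0$ changes by more than $2$ along the path. So it maps some
subinterval onto an interval between consecutive knots. Suppose that $x_{k-1}$ does
so, where $1\le k\le d$. On that subinterval $x_k$ takes a value at most $3/4$ and
a value at least $S-3/4$, so its range contains every core. Pass to a subinterval
that $x_k$ maps onto the core of the cell of the $k$th word of $a$. After $d$
steps, all word units are in these cores. By (1), each clause unit is then in an
admissible core, and so, inductively, is each alarm unit. Thus $V=0$.
\end{proof}

Set $\omega=1$, $u=0$ and $A\beta=0$, and define the units recursively by the first
formula in \eqref{eq:hat}. As $t$ runs over $[1-6/S,1]$, all inputs stay in
$(0,S)$, so this gives a continuous path of $0$-regular vectors. By (3) and (4), it
contains a vector $\beta^*$ with
\begin{equation}
  t^*\in[0.9,1],\qquad\omega^*=1,\qquad A\beta^*=0,\qquad u^*=0,\qquad
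  g_b(\beta^*)=a_b\ \text{ for all }b .
  \label{eq:truth}
\end{equation}

\subsection{The regression model}
\label{sec:construction}

Let $G$ be a power of two within a factor of two of $n^{-1/2}(\log n)^{3/4}$. We
define a random vector $Z$ through the linear form $Z^\top\beta$. With probability
$1-q$ the row is \emph{blank}, meaning $Z=0$. Otherwise it is one of four kinds,
each with probability $q/4$:
\begin{center}
\begin{tabular}{llll}
kind & $Z^\top\beta$ & $Z^\top\beta^*$ & \\ \hline
clock & $10t$ & $10t^*$ & \\
scale & $\omega$ & $1$ & \\
constraint & $G\,\xi^\top A\beta$ & $0$ & $\xi$ uniform on $\{\pm1\}^{2(N+1)}$\\
query & $u_b+g_b$ & $a_b$ & $b$ uniform on $\{1,\ldots,B\}$.
\end{tabular}
\end{center}

Let $j$ index the coordinates of $\beta$ other than $t$. With
$\ep_k=n^{-n-2k}$, define weights
\[
  w_j=\begin{cases}
    \ep_0&\text{for }\omega,\\
    \ep_k(2S^2+s^2)&\text{for }z_{k,s},\\
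    \ep_{N+1}&\text{for }u_b,
  \end{cases}
  \qquad\qquad
  \pen(\beta)=|t|+\sum_jw_j|\beta_j| .
\]
We now express this very uneven penalty as an ordinary $\ell_1$ norm. Let $\alpha$
be the power of two with $2\le\alpha\sqrt n\log n<4$. Let $\kappa_j$ be the power
of two with $2\le\kappa_j/(\E Z_j^2)^{1/2}<4$. Since $1/\kappa_j=O(\sqrt n)$, we
have $w_j/\kappa_j<\alpha$ for large $n$. For
$\vartheta=(\vartheta_0,(\vartheta_j^+,\vartheta_j^-)_j)$, whose entries are
arbitrary reals, define $\beta=\Phi\vartheta$ by
\[
  \beta_j=\frac{\vartheta_j^+-\vartheta_j^-}{\kappa_j},\qquad
  t=\alpha\vartheta_0+\sum_j\Big(\alpha-\frac{w_j}{\kappa_j}\Big)
  (\vartheta_j^++\vartheta_j^-).
\]

\begin{lemma}
\label{lem:lift}
For every $\vartheta$, $\pen(\Phi\vartheta)\le\alpha\norm\vartheta_1$. Suppose that
$\beta$ is $\delta_0$-regular with $\norm u_1=O(n)$, and that $n$ is large. Then
exactly one $\vartheta$ satisfies $\Phi\vartheta=\beta$ and
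$\pen(\beta)=\alpha\norm\vartheta_1$. We call it the \emph{lift} of $\beta$.
Moreover, $\pen(\beta)=t+o(1)$.
\end{lemma}

\begin{proof}
The inequality follows by applying the triangle inequality to $t$ and to each
$\beta_j$. When $t>0$, equality holds exactly when all entries of $\vartheta$ are
nonnegative and $\vartheta_j^+\vartheta_j^-=0$ for all $j$. This forces
$\vartheta_j^\pm=\kappa_j(\pm\beta_j)_+$ and determines $\vartheta_0$. The resulting
$\vartheta_0$ is positive if $\alpha\sum_j\kappa_j|\beta_j|<t$.

To check this, bound $(\E Z_j^2)^{1/2}$ by the sum of the contributions from each
kind of row. Constraint rows contribute at most $G$ times the $\ell_1$ norm of
column $j$ of $A$, and these norms add up to $O(n)$. The other rows contribute
$O(1)$ for $\omega$ and for the coordinates of $z_N$, and $O(n^{-1/2})$ for all
other coordinates. Also $|\omega|,|z_{k,s}|\le2$. Hence
\[
  \sum_j\kappa_j|\beta_j|=O\big(nG+\sqrt n+n^{-1/2}\norm u_1\big)
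  =O\big(\sqrt n(\log n)^{3/4}\big)=o(1/\alpha),
\]
while $t\ge1/3$. The last claim follows because $w_j<\alpha\kappa_j$.
\end{proof}

The model $P_F$ is \eqref{eq:model} with $X=\Phi^\top Z$ and with $\theta$ the lift
of $\beta^*$. We record its properties, for large $n$.
\begin{itemize}
\item Every coordinate of $X$ has $L^2$ norm at most $1/2+O(\alpha)\le1$, and
$|X^\top\theta|=|Z^\top\beta^*|\le10$. So Assumptions A and B hold.
\item $\norm\theta_1=(t^*+o(1))/\alpha\le\sqrt n\log n$ and
$\norm\theta_0\le2N+4\le3\Delta qn/h$.
\item The dimension is at most $C(r,\Delta,h)\,qn$.
\item The entries of $X$ are rationals with $O(n\log n)$ bits, and $X$ can be
sampled in polynomial time from $F$ alone, without knowing $a$.
\end{itemize}

\subsection{The lasso path and its leave-one-out versions}

Let $\mcl$ be the number of clock rows. Let $\Ycl$, $\Ysc$ and $\overline Y_b$ be
the mean responses of the clock rows, the scale rows, and the rows that query $b$.
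Let $\Xi$ be the matrix whose rows are the vectors $\xi$ of the constraint rows, and
let $\eta$ be the least squares coefficient of their responses on $\Xi$. Call a
query row \emph{isolated} if no other row queries the same variable, and let
$\mathcal I$ be the set of isolated rows.

\begin{lemma}
\label{lem:event}
If $h/\Delta$ exceeds an absolute constant, there is an event $E$ with $\P(E)\to1$
on which the following hold, with deterministic bounds for the $o(\cdot)$ terms.
\begin{enumerate}
\item[(1)] There are $(1+o(1))m$ rows of each of the four kinds, and
$|\mathcal I|\ge m/2$. Over each of these five sets, the average of $W_i$ is $o(1)$
and the average of $W_i^2$ is $1+o(1)$.
\item[(2)] $\Xi^\top\Xi\succeq(m/2)I$, $\ 2(N+1)\le m/4$, and
$\norm\eta_2^2\le8(1+\Delta)/h+o(1)$.
\item[(3)] In the full sample and in every sample with one row deleted,
$\Xi^\top\Xi\succeq(m/4)I$ and $\norm\eta_\infty=o(G)$.
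\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E|\mathcal I|=(e^{-1/h}+o(1))m$, and changing one row changes
$|\mathcal I|$ by at most $2$. So (1) follows from the bounded differences
inequality and the law of large numbers.

A $k\times l$ matrix of independent signs has least singular value at least
$\sqrt k-C\sqrt l-x$ with probability at least $1-2e^{-cx^2}$, for absolute
constants $C,c>0$ \citep[Theorem 5.39]{Vershynin2012}. Since
$2(N+1)/m\to4(1+\Delta)/h$, this gives the first two claims of (2). The third holds
because $\norm\eta_2^2\le(2/m)\norm{\Xi\eta}_2^2$, and $\norm{\Xi\eta}_2^2$ is
$\chi^2_{2(N+1)}$ given the covariates.

Deleting a row lowers the eigenvalues of $\Xi^\top\Xi$ by at most $2(N+1)$. So in
each of the $n+1$ samples, each coordinate of $\eta$ is conditionally a centered
Gaussian with variance at most $4/m$. A union bound gives
$\norm\eta_\infty=O(\sqrt{\log n/n})=o(G)$.
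\end{proof}

We assume from now on that $h/\Delta$ is this large, and we parametrize the penalty
by $\ell=n\lambda/\alpha$.

\begin{proposition}
\label{prop:path}
On $E$, for large $n$, the following holds for the full sample and for every sample
with one row deleted, uniformly in $0<\ell\le50m$. The lasso solution $\hat\theta$
is unique. The vector $\beta=\Phi\hat\theta$ is $o(1)$-regular and continuous in
$\ell$, and $\alpha\norm{\hat\theta}_1=t+o(1)$. If $b$ is not queried, then
$u_b=0$. Up to errors of at most $\nu:=n^{-n/2}$ in each coordinate,
\begin{equation}
  t=\frac{\Ycl}{10}-\frac{\ell}{100\,\mcl},\qquad
  \omega=\Ysc,\qquad A\beta=\frac\eta G,\qquad
  u_b+g_b=\overline Y_b\ \text{ for queried }b .
  \label{eq:path}
\end{equation}
The quantities on the right are computed from the sample in question.
\end{proposition}

\begin{proof}
Let $\beta$ be any minimizer of
\begin{equation}
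  \tfrac12\sum_i(Y_i-Z_i^\top\beta)^2+\ell\pen(\beta).
  \label{eq:weighted}
\end{equation}
We analyze $\beta$ first, and return to the lasso in the last step.

\emph{Step 1: the multipliers are small.} Let $\pi_b$ be the sum of the residuals
of the rows that query $b$. Let
\[
  (\rho_k,\rho_k')_{k=0}^N=G\,\Xi^\top\Xi\,(\eta-GA\beta),
\]
which is $G\,\Xi^\top$ times the residual vector of the constraint rows. The
optimality condition for $u_b$ gives $|\pi_b|\le\ell\ep_{N+1}$. The condition for
$z_{k,s}$ is
\begin{equation}
  \rho_k+s\rho_k'+D_{k,s}\ \in\ \ell\ep_k(2S^2+s^2)\,\partial|z_{k,s}| ,
  \label{eq:kkt}
\end{equation}
where
\[
  D_{k,s}=-\sum_{l>k}\rho_l'\frac{\partial L_l}{\partial z_{k,s}}
  +\sum_b\pi_b\frac{\partial g_b}{\partial z_{k,s}} .
\]
We claim that
\begin{equation}
  |D_{k,s}|\le\ell\ep_k/4,\qquad|\rho_k|,\ |\rho_k'|\le5S^2\ell\ep_k .
  \label{eq:dual}
\end{equation}
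Suppose this holds for all indices above $k$. Then $D_{k,s}$ is a sum of $O(n)$
terms of size $O(\ell\ep_{k+1})$, and $\ep_{k+1}=\ep_k/n^2$. This gives the first
bound for large $n$. The second follows from \eqref{eq:kkt} at $s=0$ and $s=1$. So
\eqref{eq:dual} holds by downward induction from $k=N$. In particular, every
$\rho_k$, $\rho_k'$ and $\pi_b$ is $O(n^{1-n})$.

\emph{Step 2: the fitted values.} The last two relations in \eqref{eq:path} now
follow from the definitions of $\rho$ and $\pi$ and from
Lemma~\ref{lem:event}(3). The optimality condition for $\omega$ says that the
residuals of the scale rows sum to $O(n^{2-n})$, which gives the second relation.
The condition for $t$ is
\[
  10\,\mcl(\Ycl-10t)-S\rho_0'/2\ \in\ \ell\,\partial|t| .
\]
Since $\Ycl\ge9-o(1)$ and $\ell/(10\,\mcl)\le5+o(1)$, it forces $t\ge0.4-o(1)$.
The subgradient is therefore $1$, which gives the first relation. By
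Lemma~\ref{lem:event}, \eqref{eq:regular} holds with $\delta=o(1)$.

\emph{Step 3: the units are simple.} Suppose $z_0,\ldots,z_{k-1}$ are simple. By
Lemma~\ref{lem:tables}(1), $\mu_k>0$ and $0<x_k<S$. On the knots define
\[
  \Gamma_\pm(s)=2S^2+s^2\mp\frac{\rho_k+s\rho_k'+D_{k,s}}{\ell\ep_k}.
\]
By \eqref{eq:kkt}, both functions are nonnegative, $\Gamma_+$ vanishes where
$z_{k,s}>0$, and $\Gamma_-$ vanishes where $z_{k,s}<0$. By \eqref{eq:dual}, their
second differences lie in $[1,3]$. So each has at most two zeros, and two zeros must
be adjacent.

Suppose one of the two functions vanishes at an interior knot. Its values at the
two neighboring knots add up to at most $3$, so its $i$th increment in either
direction is at most $3i$. It is therefore at most $3S^2$ everywhere. Since
$\Gamma_++\Gamma_-\ge4S^2$, the other function has no zero. Thus an interior zero
of $\Gamma_+$ makes $z_k$ simple. An interior zero of $\Gamma_-$ would give
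$z_k\le0$, contradicting $\mu_k>0$. If neither has an interior zero, then $z_k$ is
supported on $\{0,S\}$, with $z_{k,S}=\mu_kx_k/S>0$ and
$z_{k,0}=\mu_k(1-x_k/S)>0$. Then $\Gamma_+$ has two nonadjacent zeros, which is
impossible. By induction, $\beta$ is $o(1)$-regular.

\emph{Step 4: uniqueness and continuity.} By duality, the residual vector in
\eqref{eq:weighted} is $\ell\,\Pi(Y/\ell)$, where $\Pi$ is the projection onto a
closed convex set that does not depend on $\ell$. So the fitted values are unique
and continuous in $\ell$. They determine $t$, $\omega$ and $A\beta$, because $\Xi$
has full column rank. They therefore determine the units, by
Lemma~\ref{lem:tables}(2), and then $u_b$ for queried $b$. The other $u_b$ appear
only in the penalty, so they vanish. Thus $\beta$ is unique and continuous in
$\ell$.

\emph{Step 5: return to the lasso.} Since $g_b=O(1)$, \eqref{eq:path} and
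Lemma~\ref{lem:event}(1) give $\norm u_1=O(n)$. By Lemma~\ref{lem:lift}, $n$ times
the lasso objective at any $\vartheta$ is at least \eqref{eq:weighted} at
$\Phi\vartheta$, and equality holds at the lift of $\beta$. A lasso solution must
therefore map to $\beta$ and attain equality, so it is that lift.
\end{proof}

Larger penalties need only a crude bound. Put $\tau=\ell/(100m)$. On $E$, the
full-sample fit has $t=t^*-\tau+o(1)$ for $\tau\le1/2$. The norm
$\norm{\hat\theta(\lambda)}_1$ is nonincreasing in $\lambda$, and
$t\le\alpha\norm{\hat\theta}_1$ by Lemma~\ref{lem:lift}. Comparing with $\tau=1/2$
shows that every full-sample lasso solution satisfies
\begin{equation}
  t\le t^*-1/2+o(1)\qquad\text{for all }\tau\ge1/2 .
  \label{eq:large}
\end{equation}

\section{Proofs}
\label{sec:proofs}

We prove statements $(a)$, $(b)$ and $(c)$ for the models $P_F$, and then choose the
constants.

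\begin{proposition}[Part $(a)$]
\label{prop:a}
On $E$, for large $n$, $\ \risk(\lamCV)\le5\Delta q/h$.
\end{proposition}

\begin{proof}
We first evaluate $n\hat R_n$, uniformly in $0<\tau\le1/2$. Blank rows contribute a
constant $K_0$ at every penalty.

\emph{Rows that are neither blank nor isolated.} Divide these into groups: the
clock rows, the scale rows, the constraint rows, and one group for each variable
that is queried more than once. Within each group consider least squares, on $\Xi$
for the constraint rows and on a constant otherwise. Let $e_i$ be the leave-one-out
residuals of these fits, and let $K_1=\sum e_i^2$, which does not depend on the
penalty.

Apply \eqref{eq:path} to the sample without row $i$. The leave-one-out residual of
the lasso is $e_i+O(n\nu)$, plus $\ell/(10(\mcl-1))$ if $i$ is a clock row. The
$e_i$ of the clock rows sum to zero. So these rows together contribute
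$K_1+100m\tau^2+o(m)$.

All leverages in the groupwise fits are at most $1/2$; for constraint rows this is
Lemma~\ref{lem:event}(2). Hence $|e_i|$ is at most twice the ordinary residual in
absolute value. Each groupwise model is correctly specified, so $K_1$ is at most
$4\sum W_i^2$, summed over these rows. By Lemma~\ref{lem:event}(1),
\begin{equation}
  K_1+|\mathcal I|\le16m+o(m).
  \label{eq:K}
\end{equation}

\emph{Isolated rows.} Suppose $i\in\mathcal I$ queries $b$. Deleting row $i$ leaves
the first three right-hand sides in \eqref{eq:path} unchanged. By
Lemma~\ref{lem:tables}(2), it changes the units by at most $e^{O(n)}\nu=o(1)$. It
also sets $u_b$ to zero. The leave-one-out residual is therefore
\[
  W_i-(g_b-a_b)+o(1),
\]
where $g_b$, like $V$ below, is evaluated at the \emph{full-sample} fit. Let $Q$ be
the average of the squares of these residuals over $\mathcal I$. We use
Lemma~\ref{lem:tables}(3) and Lemma~\ref{lem:event}(1). If $V<1/2$, then
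$Q=1+144V^2+o(1)$. If $V\ge1/2$, the average residual is at most $-4+o(1)$, so
$Q\ge16-o(1)$. Collecting terms,
\begin{equation}
  n\hat R_n\ \ge\ K_0+K_1+|\mathcal I|+100m\tau^2
  +|\mathcal I|\min\{144V^2,15\}-o(m),
  \label{eq:cv}
\end{equation}
with equality up to $o(m)$ when $V=0$.

\emph{The selected penalty.} As $\tau$ runs over $[1/S,8/S]$, $t$ changes by
$7/S-o(1)$. By Lemma~\ref{lem:tables}(4), $V=0$ somewhere in this range. With
$\zeta=6400/S^2\le1/(3h)$, it follows that
\begin{equation}
  n\hat R_n(\lamCV)\le K_0+K_1+|\mathcal I|+\zeta m+o(m)\le K_0+17m ,
  \label{eq:best}
\end{equation}
where the last step uses \eqref{eq:K}.

Adding the inequalities that express the optimality of $\hat\theta$ and of
$\hat\theta^{(i)}$ shows that
$|Y_i-X_i^\top\hat\theta^{(i)}|\ge|Y_i-X_i^\top\hat\theta|$ at every penalty. For
$\tau\ge1/2$, \eqref{eq:large} then gives
\[
  n\hat R_n\ge K_0+\mcl(\Ycl-10t)^2\ge K_0+25m-o(m).
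\]
So $\tau<1/2$ at $\lamCV$. Comparing \eqref{eq:cv} with \eqref{eq:best}, and using
$|\mathcal I|\ge m/2$, we find that at $\lamCV$
\[
  100\tau^2\le\zeta+o(1),\qquad144V^2\le2\zeta+o(1).
\]
In particular, $V<1/2$.

\emph{The risk.} By the definition of $Z$ and \eqref{eq:truth},
\begin{equation}
  \risk(\lambda)=\frac q4\Big[100(t-t^*)^2+(\omega-1)^2+G^2\norm{A\beta}_2^2
  +\frac1B\sum_b(u_b+g_b-a_b)^2\Big].
  \label{eq:risk}
\end{equation}
At $\lamCV$, the first term in brackets is at most $\zeta+o(1)$ and the second is
$o(1)$. The third is $\norm\eta_2^2+o(1)\le8(1+\Delta)/h+o(1)$. In the last term,
the queried variables contribute at most
$B^{-1}\sum_{\text{query rows}}W_i^2+o(1)=1/h+o(1)$. The others contribute at most
$144V^2+o(1)\le2\zeta+o(1)$. The bracket is thus at most $(10+8\Delta)/h+o(1)$, which
is less than $20\Delta/h$ for large $n$.
\end{proof}

Let $H$ denote the binary entropy function, in bits.

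\begin{proposition}[Part $(b)$]
\label{prop:b}
Let $s_0,r,\Delta$ be as in Lemma~\ref{lem:sat}, and let $\gamma\in(0,1/2)$ satisfy
$H(\gamma)+2/h<s_0$. Then every subexponential estimator satisfies
\[
  \liminf_{d\to\infty}\ \min_F\ \P_F\big(\risk(\hat f)\le q\gamma^2\big)=0 .
\]
\end{proposition}

\begin{proof}
Suppose instead that the probability is at least $c_0>0$ for all large $d$ and all
$F$. Take a uniquely satisfiable formula as in Lemma~\ref{lem:sat}. Add fewer than
$h^2$ variables, each fixed by a unit clause, and repeat clauses, to put it in the
form required of $F$. Consider the following algorithm.
\begin{enumerate}
\item Draw $X_1,\ldots,X_n$ from the covariate law of $P_F$. Stop if there are more
than $2m$ query rows.
\item Enumerate all guesses $t'\in\{0,1/n,\ldots,1\}$ for $t^*$ and all guesses for
the queried coordinates of $a$. For each combination, carry out steps 3 and 4.
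\item Draw Gaussian responses with the means implied by the guesses, and run the
estimator. Evaluate $\hat f$ at all $B$ query vectors, and clip the results to
$[-1,1]$, obtaining $f_1,\ldots,f_B$.
\item Draw independent signs $a_b'$ with means $f_b$. Test every assignment within
Hamming distance $\gamma B+B^{2/3}$ of $a'$, and return one that satisfies $F$, if
there is one.
\end{enumerate}
The digits of the responses that the estimator can read are simulated in time
$2^{o(n)}$, with total variation error $o(1)$. As $n=O(B)$, the total running time
is
\[
  2^{2m}\cdot2^{o(n)}\cdot2^{(H(\gamma)+o(1))B}=2^{(H(\gamma)+2/h+o(1))B}.
\]

Consider the run in which the guessed coordinates are correct and $t'$ is nearest to
$t^*$. The mean of each response is then wrong by at most $10/n$. So the simulated
data are within total variation distance $o(1)$ of a sample from $P_F$, and
$\risk(\hat f)\le q\gamma^2$ with probability at least $c_0-o(1)$. Each query has
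probability $q/(4B)$, so on this event $B^{-1}\sum_b(f_b-a_b)^2\le4\gamma^2$. The
expected Hamming distance from $a'$ to $a$ is $\frac12\sum_b|f_b-a_b|\le\gamma B$.
By Hoeffding's inequality, step 4 then finds $a$ with probability $1-o(1)$.

A bounded number of repetitions raises the success probability to $1/2$. This
contradicts Lemma~\ref{lem:sat}.
\end{proof}

\begin{proposition}[Part $(c)$]
\label{prop:c}
For deterministic sets $\Lambda_n$ with $|\Lambda_n|\le2^B$,
\[
  \P_F\Big(\min_{\lambda\in\Lambda_n}\risk(\lambda)\ge q\Big)\to1 .
\]
\end{proposition}

\begin{proof}
Work on $E$, with $n$ large. If $\tau\ge1/2$, then \eqref{eq:large} and
\eqref{eq:risk} give $\risk(\lambda)\ge q$. If $\tau<1/2$ and $V\ge1/2$, then at
least $B/2$ variables are unqueried, and each has $u_b+g_b-a_b\ge4-o(1)$. Again
$\risk(\lambda)\ge q$. By a union bound, it suffices to show that for each fixed
$\tau<1/2$,
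\begin{equation}
  \P\big(E\cap\{V<1/2\}\big)=O(\sqrt n\,4^{-B}).
  \label{eq:window}
\end{equation}

Condition on the covariates, the responses of the other rows, and the deviations of
the clock responses from $\Ycl$. Then $\Ycl$ is Gaussian with variance $1/\mcl$, so
its density is at most $\sqrt n$. Let $U$ be the set of its values for which
$E\cap\{V<1/2\}$ occurs. Classify the points of $U$ by the intervals between
consecutive knots that contain $x_0,\ldots,x_{d-1}$. By Lemma~\ref{lem:tables}(3),
there are at most $S3^d$ classes.

Take two points of one class, and let $y_k$ be the difference between their values
of $\mu_k'$. By \eqref{eq:path}, their values of $\omega$ and $A\beta$, and hence of
every $\mu_k$, agree up to $O(\nu)$. For $1\le k\le d$, the input
$L_k=\mu_{k-1}\psi(x_{k-1})$ is, within the class, a fixed linear combination of
$\mu_{k-1}$ and $\mu_{k-1}'$, in which $\mu_{k-1}'$ has coefficient $\pm(S-1)$.
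Therefore
\[
  |y_{k-1}|\le\frac{|y_k|+O(\nu)}{S-1},\qquad|y_d|\le2S ,
\]
and so $|y_0|=O((S-1)^{-d}+\nu)=O((S-1)^{-d})$. By \eqref{eq:path}, $y_0$ equals
$S/20$ times the difference of the two points, up to $O(\nu)$. Each class thus has
diameter $O((S-1)^{-d})$. Since $(S-1)/3\ge J\ge4^{h^2}$, the set $U$ has Lebesgue
measure $O(4^{-B})$. This proves \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:grid}]
Theorem~\ref{thm:main}(i) follows from Proposition~\ref{prop:easy} in the appendix.

Under ETH, $s_\infty>0$. Choose $\gamma\in(0,1/2)$ and $s_0$ with
$H(\gamma)<s_0<s_\infty$, and take $r,\Delta$ from Lemma~\ref{lem:sat}. Under SETH,
every $\gamma\in(0,1/2)$ is allowed.

For (ii), choose $h$ large enough for Lemma~\ref{lem:event} and
Proposition~\ref{prop:b}, and so that $5\Delta/h\le\gamma^2/K$. Then choose $q$ so
small that $C(r,\Delta,h)q<\liminf p_n/n$. By Section~\ref{sec:construction},
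$P_F\in\mathcal P_n$ for large $n$. Propositions~\ref{prop:a} and \ref{prop:b} give
the claim with $c=q\gamma^2$.

For (iii), take $q=1$ and $c=\gamma^2$. For each fixed large $h$,
$P_F\in\mathcal P_n$ for all large $n$. By the same two propositions, we can choose
$n_h>n_{h-1}$ and a formula for which $\risk(\lamCV)\le5\Delta/h$ and
$\risk(\hat f)\ge c$ with probability at least $1-1/h$. Its coefficient vector has
$\norm\theta_0\le3\Delta n_h/h$. Now let $h\to\infty$.

For Theorem~\ref{thm:grid}, take $r=3$, $\Delta=q=1$, $h$ large with $5/h\le\ep$, and
let $F$ consist of one unit clause for each variable. Since $B=hn/4\ge n$,
Propositions~\ref{prop:a} and \ref{prop:c} apply.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

A lasso fit at a given penalty takes polynomial time. We have shown that, under
ETH, tuning that penalty by leave-one-out cross-validation gives predictive accuracy
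that no subexponential procedure can always reproduce. The lower bound covers grid
search, $K$-fold and approximate leave-one-out criteria on grids, aggregation, and
methods unrelated to the lasso. Any theorem that promises the accuracy of the best
penalty at polynomial cost, for $p\ge cn$ and $\norm\theta_1$ up to
$\sqrt n\log n$, must therefore place further restrictions on the model. The
advantage of cross-validation does not come from reading the responses exactly.
Proposition~\ref{prop:a} uses only the properties in Lemma~\ref{lem:event}, and
these survive rounding the responses to multiples of $1/n$.

The result has the usual limitations of a lower bound. The designs are engineered
and singular, and we do not suggest that they resemble those met in practice. Nor do
we claim that cross-validation is risk consistent on all of $\mathcal P_n$. Our risk
is out-of-sample and conditional on the data, whereas \citep{HM2012} uses an
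expected in-sample risk. The penalty exhibited in Proposition~\ref{prop:a} has the
unremarkable order $1/(\sqrt n\log n)$, but by Theorem~\ref{thm:grid} no fixed grid
of $2^n$ points comes close enough to it. For this reason the normalization of the
leave-one-out fits matters. If they use the factor $1/(2(n-1))$, our results apply
to the full-sample fit at $(n-1)\lamCV/n$.

Three questions remain. The first is to remove the factor $(\log n)^{3/2}$ between
the two conditions on $\norm\theta_1$. The second is whether a gap can occur when
the population covariance is well conditioned, or when the covariates are Gaussian
with arbitrary covariance. The third is whether the $K$-fold cross-validated lasso,
refitted on the full sample, can always be matched in polynomial time. Our proof is
specific to leave-one-out. Deleting one isolated row leaves the search carried out
by the path undisturbed, and we have no such property for the deletion of a whole
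fold.

\appendix

\section{Supplementary results}

The next result converts two standard in-sample bounds into out-of-sample bounds.
The device of adding the test point to the design with an artificial response is
familiar from online and distribution-free regression \citep{ForsterWarmuth2002}.

\begin{proposition}
\label{prop:easy}
There are polynomial-time estimators $\hat f_1,\hat f_2$ and an absolute constant
$C$ such that, on $\mathcal P(p,M)$,
\[
  \E\,\risk(\hat f_1)\le\frac{Cp}n,\qquad
  \E\,\risk(\hat f_2)\le C\Big(M\sqrt{\frac{\log(2np)}n}+\frac1n\Big).
\]
\end{proposition}

\begin{proof}
We may take $p$ to be the actual dimension. Let $(X_0,Y_0)$ be a new observation,
and consider a fitting method that treats the $n+1$ observations symmetrically. Let
$\Psi(y)$ be its fitted value at $X_0$ when $Y_0$ is replaced by $y$, clipped to
$[-10,10]$. Put $\hat f(X_0)=\Psi(U)$, where $U$ is uniform on $[0,1]$ and
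independent of the data. Given $X_0$ and the other observations, Assumption B shows
that the density of $Y_0$ on $[0,1]$ is at least an absolute constant $c_1>0$. Hence
\[
  \E\,\risk(\hat f)\le c_1^{-1}\,\E\big(\Psi(Y_0)-X_0^\top\theta\big)^2 .
\]
By exchangeability, the last expectation is the expected in-sample mean squared
error of the clipped fit.

For $\hat f_1$, use least squares. Its in-sample error has expectation at most
$p/(n+1)$.

For $\hat f_2$, use the lasso on the $n+1$ observations with penalty
$\lambda\sum_j\hat\sigma_j|\vartheta_j|$, where
$\hat\sigma_j^2=(n+1)^{-1}\sum_{i=0}^nX_{ij}^2$ and $\lambda^2=2\log(2np)/(n+1)$.
With probability at least $1-1/n$,
$|\sum_iX_{ij}W_i|\le(n+1)\lambda\hat\sigma_j$ for all $j$. On this event, comparing
the objective at a solution $\hat\vartheta$ and at $\theta$ gives
\[
  \frac1{2(n+1)}\sum_{i=0}^n\big(X_i^\top(\hat\vartheta-\theta)\big)^2
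  \le\lambda\sum_j\hat\sigma_j\big(|\hat\vartheta_j-\theta_j|+|\theta_j|
  -|\hat\vartheta_j|\big)\le2\lambda\sum_j\hat\sigma_j|\theta_j| .
\]
Since $\E\hat\sigma_j\le1$, the clipped fit has expected in-sample error at most
$4\lambda M+400/n$.

In both cases the fitted value can be computed to accuracy $1/n$ in polynomial time
by convex quadratic programming. This changes the risk by $O(1/n)$.
\end{proof}

\end{document}
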